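# Large-Dimensional Rigidity of Stable Equivariant Estimators and Plug-In Discriminant Rules for Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the number of variables $N$ is proportional to the number of samples $n$, several robust M-estimators behave on Gaussian data like a sample covariance matrix. We show that this phenomenon does not depend on M-estimation: it is forced by symmetry and stability. A statistic is called stable if it is insensitive to all perturbations of the data matrix of spectral norm $o(\sqrt n)$. We consider Gaussian data whose population spectrum is bounded above and below and has no isolated eigenvalues, and statistics that are equivariant under translations and rotations and ignore the order of the samples. Every stable location statistic of this kind is asymptotically the sample mean. Every bounded, stable matrix statistic of the pooled residuals acts on each fixed vector like a nonlinear shrinkage of the sample covariance matrix. A plug-in linear discriminant rule built from such statistics, with a well-conditioned precision estimate, therefore has the asymptotic error of a shrinkage rule. If it is affine equivariant, $N/n\to c<1$ and the priors are equal, it has the error of Fisher's rule. For locally bounded location statistics that need not be stable, we prove that the distance to the sample mean is asymptotically a lower bound on the sensitivity to vanishing perturbations.**

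Index Terms: *Robust estimation, efficiency, equivariance, random matrix theory, linear discriminant analysis.*

## I. Introduction

A robust procedure is usually judged by its protection against bad data and by its premium, the accuracy it gives up on good data [1]. Auguin, Morales-Jimenez and McKay [2] found that the premium can vanish in large dimensions. They proved that linear discriminant analysis (LDA) based on regularized Maronna M-estimators has the same asymptotic error as ordinary regularized LDA, after a change of regularization parameter. They inferred that accuracy and robustness need not be traded against each other in this regime.

Their theorem belongs to a series of equivalences between M-estimators and the sample covariance matrix (SCM) [3]–[6]. Each is proved from the fixed-point equation of the estimator, by showing that its weights concentrate. This leaves the general question open. Is a vanishing premium an accident of these equations, or a consequence of robustness itself?

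We show that it is a consequence of one part of robustness. Hampel's qualitative robustness [7] asks that a statistic tolerate gross errors in a few samples and small errors in all samples. We use only the second requirement, and call it *stability*. Errors are small when their root mean square is small in every direction. Such perturbations are a special case of the strong local contamination of Pittas and Pensia [8].

In fixed dimension, stability says nothing about efficiency: a trimmed mean is stable and inefficient. For Gaussian data with $N$ proportional to $n$ and no isolated population eigenvalues, we prove the following for equivariant statistics.

- Every stable location statistic is asymptotically the sample mean (Theorem 1).
- Every bounded, stable, pooled matrix statistic is, in each fixed direction, asymptotically a nonlinear shrinkage [9] of the SCM (Theorem 2).
- The resulting plug-in classifiers are equivalent to shrinkage LDA (Theorem 3), and the affine equivariant ones to Fisher's rule up to the threshold (Corollary 1).
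- A locally bounded location statistic that differs from the sample mean can be moved by at least that difference, asymptotically, by a vanishing perturbation (Theorem 4).

No estimating equation, weight function or algorithm is assumed. The last result reverses the usual tradeoff, since it shows that a premium is itself a source of fragility.

The closest earlier classification result known to us is due to Tyler [10]. For $N+1$ points in general position, an affine equivariant location statistic is the sample mean, and an affine equivariant scatter statistic is proportional to the SCM. That argument is algebraic and does not reach $n/N\to1/c>1$. Particular estimators that combine outlier resistance with efficiency are constructed in [11], [12]. Sensitivity to replaced samples is studied in [12], and sensitivity to random noise in [13]. Our results instead describe all stable equivariant statistics.

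The proof starts from the familiar link between noise stability and low polynomial degree [14]. It then shows that stability removes every low-degree term except products of the data matrix and its transpose. Tree-shaped terms play a related role in the analysis of message passing [15], [16], where they are selected by optimality or by the form of an iteration. Here the selection is made by a reflection of the data that preserves the Gaussian law and has small spectral norm.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $|\cdot|$ is the Euclidean (Frobenius) norm of a tensor. $\Phi$ is the standard normal distribution function. All objects are sequences indexed by $n$. Limits of random quantities are in probability, or in outer probability for suprema. "With high probability" means with probability tending to one.

## II. Linear discriminant analysis

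### A. Model

We observe $n_i$ independent samples from $\mathcal N(\mu_i,C_N)$ in each of $K\in\{1,2\}$ classes, indexed from $0$. The samples are the rows of an $n\times N$ matrix $Y$, and $\hat\mu_i$ is the sample mean of class $i$.

Let $\mathcal R\subset\mathbb R^n$ be the space of vectors that sum to zero within each class, and let $\Pi$ be the orthogonal projection onto it. The residual matrix and the pooled SCM are
$$\tilde Y=\Pi Y,\qquad S=\tilde Y^{\mathrm T}\tilde Y/(n-K).$$
The class means are independent of $\tilde Y$.

**Assumption 1.** $N/n\to c\in(0,\infty)$ and $n_i/n\to\pi_i>0$.

**Assumption 2.** The eigenvalues of $C_N$ stay in a fixed compact subset of $(0,\infty)$. If $K=2$, then $\|\mu_0-\mu_1\|=O(1)$.

**Assumption 3.** The empirical spectral distribution of $C_N$ converges weakly to some $\nu$, and $\max_j\operatorname{dist}(\lambda_j(C_N),\operatorname{supp}\nu)\to0$.

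### B. Classification error of plug-in rules

Let $T_0,T_1$ estimate the means and let $H$ estimate $C_N^{-1}$. Put $w=H(T_0-T_1)$. The plug-in rule assigns $y$ to class $0$ when $(y-\frac{T_0+T_1}2)^{\mathrm T}w>\log(\pi_1/\pi_0)$. Given the training data, its error on class $i$ is [17]
$$\epsilon_i(T_0,T_1,H)=\Phi\left((-1)^{i+1}\,\frac{(\mu_i-\frac{T_0+T_1}{2})^{\mathrm T}w-\log(\pi_1/\pi_0)}{\sqrt{w^{\mathrm T}C_Nw}}\right).\tag{1}$$

### C. Equivariance and stability

**Definition 1.** A *location statistic* for class $i$ is a measurable map $T(Y)=\hat\mu_i+a(\tilde Y)$, where $a$ is invariant under permutations of the rows within each class and $a(\tilde YO^{\mathrm T})=Oa(\tilde Y)$ for every orthogonal $O$.

A *pooled matrix statistic* is $V(\tilde Y)$, where $V$ is a measurable map from $n\times N$ matrices to symmetric $N\times N$ matrices, invariant under all row permutations, with $V(WO^{\mathrm T})=OV(W)O^{\mathrm T}$.

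The form $\hat\mu_i+a(\tilde Y)$ is just equivariance under separate translations of the classes. A matrix statistic may estimate either $C_N$ or $C_N^{-1}$.

**Definition 2.** A location statistic is *stable* if, for every sequence $\delta_n\to0$,
$$\sup_{\|\Delta\|\le\delta_n\sqrt n}\|T(Y+\Delta)-T(Y)\|\to0 .$$
A pooled matrix statistic is *stable* if the same holds for $\|V(\tilde Y+\Delta)-V(\tilde Y)\|$ and, for some constant $b$, $\|V(\tilde Y)\|\le b$ with high probability.

Stability is required only at the Gaussian model, and with no rate. Replacing a stable $V$ by $V/\max(1,\|V\|/b)$ preserves equivariance and stability, and changes $V(\tilde Y)$ with vanishing probability. We use this truncated version whenever we take expectations.

## III. Rigidity of stable statistics

### A. Asymptotic behavior of the estimators

**Theorem 1.** *Under Assumptions 1–3, every stable location statistic for class $i$ satisfies $\|T(Y)-\hat\mu_i\|\to0$.*

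The proof is in Section VI-C. The error $\|\hat\mu_i-\mu_i\|$ is of order one, so Theorem 1 gives full asymptotic efficiency.

For a pooled matrix statistic, define
$$\bar V=\int V(U\tilde Y)\,dU=E[V\mid S],$$
where $U$ is Haar distributed on the orthogonal group $O(\mathcal R)$. This is a rotation equivariant function of $S$ alone. It commutes with every orthogonal matrix that commutes with $S$. Hence $\bar V$ has the eigenvectors of $S$, and its eigenvalues depend only on those of $S$: it is a *nonlinear shrinkage* of $S$.

**Theorem 2.** *Under Assumptions 1–3, every stable pooled matrix statistic satisfies*
$$\sup_{\|v\|=1}E\|(V-\bar V)v\|^2\to0 .$$

The proof is in Section VI-D. The supremum is outside the expectation. We do not prove $\|V-\bar V\|\to0$, which is known for M-estimators [2]. The weaker convergence suffices for classification.

### B. Asymptotic performance of plug-in LDA

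**Theorem 3.** *Let $K=2$ and let Assumptions 1–3 hold. Let $T_0,T_1$ be stable location statistics. Let $H$ be a stable pooled matrix statistic with $H\succeq b^{-1}I$ with high probability, for some constant $b$. Then, for $i=0,1$,*
$$\epsilon_i(T_0,T_1,H)-\epsilon_i(\hat\mu_0,\hat\mu_1,\bar H)\to0 .$$

*Proof.* The vector $\hat\mu=\hat\mu_0-\hat\mu_1$ is independent of $\tilde Y$. With high probability its norm lies in a fixed compact subset of $(0,\infty)$. Conditioning on $\hat\mu$ in Theorem 2 gives $(H-\bar H)\hat\mu\to0$. Together with Theorem 1, this gives $\|w-\bar H\hat\mu\|\to0$.

The vectors $w$ and $\mu_i-(T_0+T_1)/2$ are bounded, and $w^{\mathrm T}C_Nw$ is bounded away from zero, with high probability. The claim follows from (1). □

**Corollary 1.** *Let Assumptions 1 and 2 hold with $c<1$. Suppose the statistics in Theorem 3 are also affine equivariant, that is, $a(\tilde YA^{\mathrm T})=Aa(\tilde Y)$ and $H(\tilde YA^{\mathrm T})=A^{-\mathrm T}H(\tilde Y)A^{-1}$ for invertible $A$. Then the conclusion holds without Assumption 3, with $\bar H$ replaced by $\kappa_nS^{-1}$ for deterministic $\kappa_n>0$.*

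*Proof.* Whitening preserves the errors and the hypotheses, so we take $C_N=I$. The matrix $\tilde YS^{-1/2}$ is independent of $S$, and its law is invariant under right rotations. Hence
$$W=S^{1/2}HS^{1/2}=H(\tilde YS^{-1/2})$$
is independent of $S$, and its law is invariant under orthogonal conjugation.

The spectrum of $S$ lies in a fixed compact subset of $(0,\infty)$ with high probability [18], and so does that of $W$. Truncate $W$ at a large constant. Its mean is then $\kappa_nI$, with $\kappa_n$ bounded away from zero for large $n$.

On the above event for $S$, the difference $\bar H-\kappa_nS^{-1}$ is the conditional expectation given $S$ of $H-S^{-1/2}WS^{-1/2}$, with $H$ and $W$ truncated. This matrix is bounded and vanishes with high probability. Thus $\|\bar H-\kappa_nS^{-1}\|\to0$, and the proof of Theorem 3 applies. □

For equal priors the factor $\kappa_n$ has no effect, and the limiting rule is Fisher's. If the Mahalanobis distance between the classes tends to $\ell$, every classifier in Corollary 1 therefore has the limiting error of Fisher's rule [19],
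$$\Phi\left(-\frac{\ell^2\sqrt{1-c}}{2\sqrt{\ell^2+4c}}\right).$$

### C. Premium and sensitivity

We now drop stability. Call a location statistic *locally bounded* if there is a constant $b$ such that, for every $\delta_n\to0$, with high probability $\|T(Y+\Delta)-\hat\mu_i\|\le b$ for all $\|\Delta\|\le\delta_n\sqrt n$. Let $\mathcal T_\delta(Y)$ be the closed convex hull of $\{T(Y+\Delta):\|\Delta\|\le\delta\sqrt n\}$.

**Theorem 4.** *Under Assumptions 1–3, for every locally bounded location statistic there is a sequence $\delta_n\to0$ such that $\operatorname{dist}(\hat\mu_i,\mathcal T_{\delta_n}(Y))\to0$. In particular,*
$$\|T(Y)-\hat\mu_i\|\le\sup_{\|\Delta\|\le\delta_n\sqrt n}\|T(Y+\Delta)-T(Y)\|+o_P(1).\tag{2}$$

The proof is in Section VI-E. By independence, $E\|T-\hat\mu_i\|^2$ is exactly the excess mean squared error of $T$ over the sample mean. The left side of (2) thus measures the premium.

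**Remark 1.** Fix $\delta>0$ and replace $T(Y)$ by the point of $\mathcal T_\delta(Y)$ nearest to $\hat\mu_i$. By Theorem 4, the new statistic is asymptotically the sample mean on clean data. Now let an adversary add a matrix of norm at most $\rho\sqrt n$ and replace $\varepsilon n$ rows. Since balls are convex, the worst-case error of the new statistic at level $(\varepsilon,\rho)$ is at most that of $T$ at level $(\varepsilon,\rho+\delta)$. This holds for every sample and all $\varepsilon,\rho$.

## IV. Application to specific estimators

### A. Maronna's M-estimators

Let $u>0$ be bounded and nonincreasing, with $xu(x)$ nondecreasing, and fix $\rho\in(0,1]$. For $q\in(0,\infty)^n$, put
$$\Gamma(q)=\rho I+\frac{1-\rho}{n-K}\sum_ju(q_j)\tilde y_j\tilde y_j^{\mathrm T},\qquad h_j(q)=\frac1N\tilde y_j^{\mathrm T}\Gamma(q)^{-1}\tilde y_j .$$
The regularized M-estimator is $\Gamma(q)$ at the fixed point $q=h(q)$. We check that it is stable under Assumptions 1 and 2.

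With high probability, $\|\tilde Y\|=O(\sqrt n)$ and all rows have norm of order $\sqrt n$. Then $\Gamma(q)\preceq(\rho+L)I$ for a constant $L$. If $q'\le\lambda q$ with $\lambda\ge1$, then $u(q_j')\ge u(q_j)/\lambda$. The weighted arithmetic–geometric mean inequality gives
$$\rho+x/\lambda\ge\lambda^{-\theta}(\rho+x)\quad\text{for }0\le x\le L,\qquad\theta=L/(L+\rho)<1 .$$
Hence $h(q')\le\lambda^\theta h(q)$, so $h$ is a $\theta$-contraction for the metric $\max_j|\log(q_j/q_j')|$.

A perturbation of norm $\delta\sqrt n$ changes every $\log h_j(q)$ by $O(\delta)$, uniformly in $q$. It therefore changes the fixed point, the weights, the estimator and its inverse by $O(\delta)$.

Theorem 3 thus covers the classifiers of [2] with bounded $u$, also when the sample means are replaced by any stable location statistics. Identifying the particular shrinkage requires the calculation in [2].

### B. A statistic with a dimension-free breakdown point

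Stability is compatible with strong protection against outliers. The following example adapts the projection estimators of [20], [21]. Take $K=1$, let $m_\alpha$ be the univariate $\alpha$-trimmed mean with $0<\alpha<1/2$, and put
$$F(t)=\sup_{\|v\|=1}|m_\alpha(Yv)-v^{\mathrm T}t|.$$
Let $T$ be the center of the smallest ball containing $\mathcal D=\{t:F(t)\le\min F+1\}$.

The function $F$ is convex, and $\|t-t'\|\le F(t)+F(t')$. Since $F(\hat\mu_0)=O(\|\tilde Y\|/\sqrt n)$, the set $\mathcal D$ has bounded radius $r$ with high probability. A perturbation of norm $\delta\sqrt n$ changes $F$ uniformly by $O(\delta)$. By convexity, it moves $\mathcal D$ by $O(\delta)$ in Hausdorff distance. The inequality
$$\sup_{t\in\mathcal D}\|t-z\|^2\ge r^2+\|z-T\|^2$$
then shows that $T$ moves by $O(\sqrt\delta)$. So $T$ is stable and Theorem 1 applies.

Now replace $\varepsilon n$ rows, with $\varepsilon<\alpha$, and put $s=\|Y-\mathbf 1\mu_0^{\mathrm T}\|/\sqrt{(\alpha-\varepsilon)n-1}$, computed on the clean data. In each direction, every projection farther than $s$ from that of $\mu_0$ is trimmed. Hence $F(\mu_0)\le s$ and $\|T-\mu_0\|\le2s+1=O_P(1)$.

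### C. Necessity of the hypotheses

Take $K=1$, $c>1$ and $C_N\succeq I$. By the limit of the smallest singular value [18], with high probability
$$\|\tilde Y^{\mathrm T}x\|\ge(\sqrt c-1-o(1))\sqrt n\,\|\Pi x\|\quad\text{for all }x.\tag{3}$$

*Stability cannot be dropped.* Let $C_N=I$, and let $T$ average the half of the samples nearest to $\hat\mu_0$. By (3), $\|T-\hat\mu_0\|\ge\sqrt c-1-o_P(1)$. Theorem 4 shows that a vanishing perturbation can move $T$ this far.

*Isolated eigenvalues cannot be allowed.* Let $C_N=I+\theta ee^{\mathrm T}$ with $\|e\|=1$ and $\theta>\sqrt c$. The top eigenvalue of $S$ converges to some $\lambda$ and is separated from the others [22]. Its eigenvector $\hat e$ is therefore stable up to sign, and
$$T=\hat\mu_0+\frac1n\sum_j\cos(\hat e^{\mathrm T}\tilde y_j)\,\tilde y_j$$
is a stable location statistic. The vector $\tilde Y\hat e$ has a uniformly distributed direction in $\mathcal R$, so the empirical law of its entries tends to $\mathcal N(0,\lambda)$. By (3), $\|T-\hat\mu_0\|$ stays bounded away from zero.

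## V. Conclusions

For Gaussian data in the proportional regime, with no isolated population eigenvalues, equivariance and stability leave only one asymptotic choice in a plug-in discriminant rule: how to shrink the eigenvalues of the pooled SCM. Other design choices can affect protection against contamination, but not the limiting error on clean data.

The theorems concern insensitivity to small errors in all samples. They do not say that resistance to gross errors alone implies efficiency, and they do not cover classifiers outside the plug-in form. Convergence rates, and a spectral-norm version of Theorem 2, remain open.

## VI. Appendix

### A. Steady functions

Put $\mathcal C=\mathbb R^N$. Let $X,X_1,X_2,\dots$ be independent standard Gaussian elements of $\mathcal R\otimes\mathcal C$. Each is a matrix $\Pi Z$, where $Z$ has independent $\mathcal N(0,1)$ entries, and we may write $\tilde Y=XC_N^{1/2}$. Let $g$ be an independent standard Gaussian vector of $\mathcal R$ or $\mathcal C$. For fixed $d$, put $\omega=(X_1,\dots,X_d,g)$. The argument $g$ may be absent.

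A *local coupling* is a pair $(\omega,\omega')$, each with this law, such that $g'=g$ and $\|X_j-X_j'\|/\sqrt n\to0$ for all $j$. A function $f$ with values in a Euclidean space is *steady* if $E|f|^2=O(1)$ and
$$E|f(\omega)-f(\omega')|^2\to0\quad\text{for every local coupling.}$$

A coefficient tensor $A$ defines by contraction a multilinear function $\varphi_A(\omega)$, and $E\langle\varphi_A,\varphi_B\rangle=\langle A,B\rangle$. We use Hermite expansions, and the fact that Gaussian polynomials of fixed degree with bounded second moment have all moments bounded [23].

Let $f(X,g)$ be linear in $g$, if $g$ is present. For $d\ge1$, let $A_d$ be the coefficient tensor of the orthogonal projection of
$$f\big(d^{-1/2}(X_1+\dots+X_d),g\big)\tag{4}$$
onto the multilinear functions. Let $A_0$ be the coefficient tensor of $E_Xf$.

**Lemma 1.** *If $f$ is steady, then every $\varphi_{A_d}$ is steady. If in addition $|A_d|\to0$ for each $d$, then $E|f|^2\to0$.*

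*Proof.* The function (4) is steady. Let $P_\rho$ be the operator that replaces $X_j$ by $\rho X_j+\sqrt{1-\rho^2}\,X''$ and averages over an independent copy $X''$. It preserves steadiness, by using the same $X''$ on both sides of a coupling and applying Jensen's inequality.

It multiplies the Hermite component of degree $k$ in $X_j$ by $\rho^k$. So the projection onto degree one differs from $\rho^{-1}(P_\rho-P_0)$ by an operator of norm at most $\rho$. Letting $\rho\to0$ after $n\to\infty$ shows that this projection preserves steadiness. Apply it for $j=1,\dots,d$.

Let $f_d$ be the Hermite component of $f$ of degree $d$ in $X$. Gaussian integration by parts gives $|A_d|^2=d!\,d^{-d}E|f_d|^2$. If all $|A_d|\to0$, choose $d_n\to\infty$ with $\sum_{d\le d_n}E|f_d|^2\to0$, and put $\rho_n=1-1/d_n$. The coupling $X'=\rho_nX+\sqrt{1-\rho_n^2}\,X''$ is local, so
$$2\sum_d(1-\rho_n^d)E|f_d|^2=E|f(X,g)-f(X',g)|^2\to0 .$$
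For $d>d_n$ we have $1-\rho_n^d\ge1-e^{-1}$, so the remaining components vanish too. □

### B. The reflection lemma

Given a tensor $M$ and one of its factors $\mathcal W$, regard $M$ as a matrix with rows indexed by $\mathcal W$. Its *marginal* is $M_{\mathcal W}=MM^{\mathrm T}$, which is positive semidefinite with trace $|M|^2$. Two random tensors are *disjoint in $\mathcal W$* if
$$E\langle M_{\mathcal W},M'_{\mathcal W}\rangle=E|M^{\mathrm T}M'|^2\to0 .$$

Suppose $M=\sum_a\xi_aM_a$ and $M'=\sum_a\xi_aM'_a$, with independent standard normal $\xi_a$. Wick's formula and the Cauchy–Schwarz inequality give
$$E|M^{\mathrm T}M'|^2\le\Big|\sum_aM_a^{\mathrm T}M'_a\Big|^2+2\Big\langle\sum_aM_aM_a^{\mathrm T},\sum_aM'_aM_a'^{\mathrm T}\Big\rangle.\tag{5}$$

**Lemma 2.** *Let $\mathcal W\in\{\mathcal R,\mathcal C\}$. Let $\varphi,\psi$ be multilinear functions of $\omega$ with bounded second moments and values in $\mathcal W\otimes\mathcal H$ and $\mathcal W\otimes\mathcal H'$, where $\mathcal H,\mathcal H'$ are arbitrary Euclidean spaces. Suppose $\varphi$ is steady. For fixed $g$, consider their coefficient tensors as functions of $X_1,\dots,X_d$. If these tensors are disjoint in $\mathcal W$ and in each of the $2d$ factors belonging to the $X_j$, then $\varphi$ and $\psi$ are disjoint in $\mathcal W$.*

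*Proof.* We use induction on $d$. The case $d=0$ is the hypothesis.

Write $\varphi=\sum_aX_{1,a}\varphi_a$ in an orthonormal basis, and put $\nabla\varphi=(\varphi_a)_a$. Do the same for $\psi$. The function $\nabla\varphi$ of $(X_2,\dots,X_d,g)$ is steady: extend any local coupling by an independent $X_1=X_1'$. The induction hypothesis, applied three times, shows that $\nabla\varphi$ and $\nabla\psi$ are disjoint in $\mathcal W$ and in the factors $\mathcal R$ and $\mathcal C$ belonging to $X_1$.

By (5), applied to $X_1$, it remains to prove $E|M|^2\to0$ for $M=\sum_a\varphi_a^{\mathrm T}\psi_a$. The nuclear norm of $M$ is at most $|\nabla\varphi||\nabla\psi|$, which has bounded moments. So it suffices to prove $\|M\|\to0$ in probability.

All objects constructed below are measurable functions of $(X_2,\dots,X_d,g)$. Choose unit vectors $e\in\mathcal H$, $e'\in\mathcal H'$ with $\|M\|=e^{\mathrm T}Me'$. Put $J=(\nabla\varphi)e$ and $J'=(\nabla\psi)e'$, regarded as linear maps $\mathcal R\otimes\mathcal C\to\mathcal W$. Then $\|M\|=\langle J,J'\rangle$. The marginals of $J,J'$ are dominated by those of $\nabla\varphi,\nabla\psi$.

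*Removing the large directions.* Let $p,q$ be the spectral projections of $(\nabla\psi)_{\mathcal R}$, $(\nabla\psi)_{\mathcal C}$ onto $[\theta,\infty)$. Put $Q=(I-p)\otimes(I-q)$. Since $I-Q\preceq p\otimes I+I\otimes q$,
$$|J(I-Q)|^2\le\theta^{-1}\big(\langle(\nabla\varphi)_{\mathcal R},(\nabla\psi)_{\mathcal R}\rangle+\langle(\nabla\varphi)_{\mathcal C},(\nabla\psi)_{\mathcal C}\rangle\big).$$
Let $\theta=\theta_n\to0$ so slowly that the right side tends to zero in mean. The map $L=J'Q$ satisfies $L_{\mathcal R}\preceq\theta I$ and $L_{\mathcal C}\preceq\theta I$.

*Reflecting.* Let $P$ be the spectral projection of $L^{\mathrm T}L$ onto $[\sqrt\theta/n,\infty)$. Since $L$ has rank at most $\dim\mathcal W=O(n)$,
$$\operatorname{rank}P=O(n),\qquad|L(I-P)|^2=O(\sqrt\theta),\qquad P\preceq(n/\sqrt\theta)L^{\mathrm T}L .$$
Regard $\Xi=P(X_1)$ as an $n\times N$ matrix. The conditional means of $\Xi\Xi^{\mathrm T}$ and $\Xi^{\mathrm T}\Xi$ are the two partial traces of $P$. Each has spectral norm at most $n\sqrt\theta$ and trace $\operatorname{rank}P$. By (5),
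$$E\|\Xi\|^4\le E|\Xi^{\mathrm T}\Xi|^2=O(n^2\sqrt\theta)=o(n^2).$$

The reflected matrix $X_1'=X_1-2\Xi$ is again standard Gaussian given the other arguments. Replacing $X_1$ by $X_1'$ is therefore a local coupling, and it changes $\varphi e$ by $2JP(X_1)$. Steadiness gives $E|JP|^2\to0$. Finally,
$$\|M\|=\langle J(I-Q),J'\rangle+\langle JP,L\rangle+\langle J,L(I-P)\rangle\to0 .\qquad\square$$

### C. Proof of Theorem 1

We first give the covariance a large symmetry group. For $\eta>0$, take a maximal subset of $\operatorname{supp}\nu$ whose points are more than $2\eta$ apart. Round each eigenvalue of $C_N$ to a nearest point of this set, and call the resulting matrix $C^\eta$.

By Assumption 3, for large $n$ we have $\|C^\eta-C_N\|\le3\eta$. Each selected point receives all eigenvalues at distance less than $\eta$ from it. So every eigenspace of $C^\eta$ has dimension at least $\kappa(\eta)N$, with $\kappa(\eta)>0$.

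Put $C'=C^{\eta_n}$, where $\eta_n\to0$ so slowly that $\|C'-C_N\|\to0$ and all multiplicities tend to infinity. Then
$$\|XC'^{1/2}-\tilde Y\|/\sqrt n\to0.\tag{6}$$

Let $G$ be the product of the within-class permutation groups, acting on $\mathcal R$, and of the orthogonal groups of the eigenspaces of $C'$, acting on $\mathcal C$. Let $m\to\infty$ be the minimum of the numbers $n_i-1$ and the multiplicities of $C'$.

Every nonzero $G$-invariant subspace of $\mathcal R$ or $\mathcal C$ has dimension at least $m$. The marginals of a $G$-invariant tensor $A$ commute with $G$. Hence, for each single factor $s$,
$$\|A_s\|\le|A|^2/m.\tag{7}$$

**Proposition 1.** *If $f:\mathcal R\otimes\mathcal C\to\mathcal C$ is steady and $G$-equivariant, then $E|f|^2\to0$.*

*Proof.* Each $A_d$ is bounded and $G$-invariant, and $\varphi_{A_d}$ is steady by Lemma 1. By (7), $A_d$ is disjoint from itself in every factor. Lemma 2, with $\varphi=\psi=\varphi_{A_d}$ and $\mathcal H=\mathcal H'=\mathbb R$, gives $E|\varphi_{A_d}|^4\to0$. Thus $|A_d|\to0$ for every $d$, and Lemma 1 concludes. □

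To prove Theorem 1, let $f(X)$ be the radial projection of $a(XC'^{1/2})$ onto the unit ball. It is $G$-equivariant. For a local coupling, both $XC'^{1/2}$ and $X'C'^{1/2}$ are within $o_P(\sqrt n)$ of $\tilde Y$, by (6). Stability and boundedness therefore make $f$ steady.

Proposition 1 gives $a(XC'^{1/2})\to0$. Stability and (6) then give $a(\tilde Y)\to0$. □

### D. Proof of Theorem 2

*1) Links and paths.* Let $\Pi_i$ be the projection onto the part of $\mathcal R$ supported on class $i$. We define a *link* as follows:

- in $\mathcal R\otimes\mathcal R$, a linear combination of the $\Pi_i$;
- in $\mathcal C\otimes\mathcal C$, a linear combination of the eigenprojections of $C'$;
- in $\mathcal R\otimes\mathcal C$ or $\mathcal C\otimes\mathcal R$, zero.

Links are $G$-invariant and satisfy $\|B\|\le|B|/\sqrt m$.

For large $n$, every $G$-invariant subspace of dimension less than $m$ in one of these products consists of links. Indeed, a representation of the symmetric group on $k\ge5$ letters of dimension less than $k-1$ is trivial on the alternating group [24]. A representation of $SO(k)$, $k\ge5$, of dimension less than $k$ is trivial, because the Lie algebra of $SO(k)$ is simple. The matrices fixed by all these alternating and special orthogonal groups are exactly the links.

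Consider tensors in $\mathcal C\otimes(\mathcal R\otimes\mathcal C)^{\otimes d}\otimes\mathcal W'$. We call the first factor the *output*. The last factor $\mathcal W'\in\{\mathcal R,\mathcal C\}$, which is contracted with $g$, is the *input*.

A *path* of degree $0$ is a link $B$ with $|B|\le1$. A path of degree $d$ is a product $B\otimes P$. Here $B$ is a link with $|B|\le1$ joining the input to one factor of some $X_j$, and $P$ is a path of degree $d-1$ in the remaining factors, whose input is the other factor of $X_j$.

**Proposition 2.** *Let $A$ be $G$-invariant with $\varphi_A$ steady. Let $F$ be a bounded sequence of tensors in the same space, with $\langle F,P\rangle\to0$ for every sequence of paths $P$. Then $\langle A,F\rangle\to0$.*

*Proof.* We use induction on $d$. If $d=0$, then $A$ spans an invariant subspace of dimension at most one, so it is a bounded multiple of a path.

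Let $d\ge1$, and let $s$ be any factor other than the input. For a link $B$ with $|B|=1$ joining the input to $s$, let $A^B$ and $F^B$ be the contractions with $B$. We claim that
$$\langle A^B,F^B\rangle\to0.\tag{8}$$

Suppose $s$ is the output. Then $\varphi_{A^B}=E_g\langle Bg,\varphi_A\rangle$ is scalar, and it is steady by the Cauchy–Schwarz inequality. Reflect $X_1$ in the hyperplane orthogonal to the gradient of this function with respect to $X_1$. This changes the sign of the function and moves $X_1$ by $O_P(1)$. Hence $|A^B|\to0$, which gives (8).

Suppose $s$ is the factor $\mathcal C$ of $X_j$; the factor $\mathcal R$ is treated by transposition. Then $A^B$ is $G$-invariant and has a new input $h\in\mathcal R$. Take a local coupling of the remaining matrices and $h$. Independently draw $g$ and a standard Gaussian $X''$, and use on both sides
$$X_j=hw^{\mathrm T}+X''(I-ww^{\mathrm T}),\qquad w=Bg/|Bg| .$$
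This matrix is standard Gaussian and independent of $g$ and of the remaining matrices. So we have a local coupling for $\varphi_A$. By multilinearity,
$$\varphi_{A^B}=E_{g,X''}\big[\,|Bg|\,\varphi_A\big].$$
Since $E|Bg|^2=1$, the Cauchy–Schwarz inequality shows that $\varphi_{A^B}$ is steady. Also $\langle F^B,P\rangle=\langle F,B\otimes P\rangle\to0$ for all paths $P$ of degree $d-1$. The induction hypothesis gives (8).

Now let $A_{s*}$ be the marginal of $A$ on the pair formed by $s$ and the input. Let $\mathcal E_s$ be its spectral subspace for $[\theta,\infty)$, with $\theta>0$ fixed. This subspace is $G$-invariant and has dimension at most $|A|^2/\theta$, so it consists of links for large $n$. Let $Q_s$ project this pair of factors onto $\mathcal E_s$ and act as the identity on the other factors.

Summing (8) over an orthonormal basis of $\mathcal E_s$ gives $\langle A,Q_sF\rangle\to0$. For $s\ne s'$, inserting a unit link $B'$ at $s'$ and contracting with a unit link $B$ at $s$ acts as the matrix $B'B^{\mathrm T}$, whose norm is at most $1/m$. Hence $\|Q_sQ_{s'}\|\to0$. By a diagonal argument, both limits persist for some $\theta=\theta_n\to0$.

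Put $F'=F-\sum_sQ_sF$. It is bounded, $\langle A,F-F'\rangle\to0$, and $|Q_sF'|\to0$ for each $s$. Apply (5) to $g$, and then use (7):
$$\begin{aligned}
E\langle A(g)_s,F'(g)_s\rangle&\le\langle A_{s*},F'_{s*}\rangle+2\langle A_s,F'_s\rangle\\
&\le\theta|F'|^2+|A|^2|Q_sF'|^2+2|A|^2|F'|^2/m\to0 .
\end{aligned}$$
Here $A(g)$ and $F'(g)$ are the contractions with $g$. Lemma 2 now gives $E\langle\varphi_A,\varphi_{F'}\rangle^2\to0$. Thus $\langle A,F'\rangle\to0$, and so $\langle A,F\rangle\to0$. □

*2) Removing the class labels.* Put
$$f(X,g)=N^{-1/2}V(XC'^{1/2})g,\qquad g\in\mathcal C .$$
It is $G$-equivariant, and it is steady by (6) and stability. Let a bar denote averaging over $O(\mathcal R)$, acting on all factors $\mathcal R$ at once. Then $\bar f$ is steady too, because applying an independent Haar rotation to a local coupling gives a local coupling.

Fix $d\ge1$ and put $A=A_d$. We show that
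$$\langle A-\bar A,P\rangle=\langle A,P-\bar P\rangle\to0\quad\text{for all paths }P.\tag{9}$$

Up to renumbering the matrices, a nonzero path has $d=2r$ and
$$\varphi_P=D_rX_{2r}^{\mathrm T}B_rX_{2r-1}D_{r-1}\cdots X_2^{\mathrm T}B_1X_1D_0\,g,$$
with links $D_l$ on $\mathcal C$ and $B_l$ on $\mathcal R$. By linearity, we may assume that each $B_l$ is either $\Pi/|\Pi|$ or, when $K=2$, the traceless link $J=\beta_0\Pi_0+\beta_1\Pi_1$ with $|J|=1$. If $J$ does not occur, then $P=\bar P$ and (9) is trivial.

Suppose $J$ occurs. Then $|\bar P|^2\le E_U|\langle J,UJU^{\mathrm T}\rangle|\to0$. This follows from Schur's lemma, since the traceless symmetric matrices form an irreducible representation of $O(\mathcal R)$ of growing dimension. It remains to prove $\langle A,P\rangle\to0$.

Write $X_j=\Pi Z_j$ and $Z=d^{-1/2}\sum_jZ_j$. Single out one occurrence of $J$, so that $\varphi_P=LZ_p^{\mathrm T}JZ_qMg$. The matrices $L,M$ are independent of $Z_p,Z_q$ and satisfy $E|L|^2,E|M|^2\le1$. By the definition of $A$,
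$$\langle A,P\rangle=N^{-1/2}E\operatorname{Tr}\big[VLZ_p^{\mathrm T}JZ_qM\big],\qquad V=V(\Pi ZC'^{1/2}).$$

We have $\beta_i=O(n^{-1/2})$, so the off-diagonal part of $J$ has Frobenius norm $O(n^{-1/2})$. By the Cauchy–Schwarz inequality its contribution is $o(1)$. The diagonal of $J$ is constant on each class. It sums to some $\sigma=O(\sqrt n)$ on class $0$ and to $-\sigma$ on class $1$.

Choose $k$ in class $0$ and $k'$ in class $1$, and let $z_{j,k}$ be row $k$ of $Z_j$. Exchangeability within classes gives
$$\langle A,P\rangle=\sigma N^{-1/2}(Et_k-Et_{k'})+o(1),\qquad t_k=\langle Lz_{p,k},\,VM^{\mathrm T}z_{q,k}\rangle.\tag{10}$$

Apply the transposition $\tau$ of rows $k,k'$ to every $Z_j$. This preserves the joint law, so
$$Et_{k'}=E\langle L'z_{p,k},\,V'M'^{\mathrm T}z_{q,k}\rangle .$$
Here $L',M'$ are obtained from $L,M$ by replacing each link $B$ on $\mathcal R$ by $\tau B\tau$. Because $V$ is invariant under *all* row permutations,
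$$V'=V(\Pi\tau ZC'^{1/2})=V(\tau\Pi\tau ZC'^{1/2}).$$

Since $\|\tau\Pi\tau-\Pi\|=O(n^{-1/2})$, the arguments of $V$ and $V'$ differ by $O_P(1)$ in spectral norm. Stability and (6) give $\|V'-V\|\to0$. Also $|\tau B\tau-B|=O(n^{-1/2})$, so $E|L'-L|^2$ and $E|M'-M|^2$ are $O(1/n)$.

The rows $z_{p,k},z_{q,k}$ are independent of $L,L',M,M'$. Hence $(L'-L)z_{p,k}$ and $(M'-M)^{\mathrm T}z_{q,k}$ tend to zero in mean square. The vectors in these inner products have bounded moments, and $\|V\|,\|V'\|\le b$. Therefore $Et_k-Et_{k'}\to0$, and (10) proves (9).

Proposition 2 with $F=A-\bar A$ now gives $|A-\bar A|^2=\langle A,A-\bar A\rangle\to0$. For $d=0$ we have $A_0=\bar A_0$. Lemma 1, applied to $f-\bar f$, yields
$$N^{-1}\operatorname{Tr}\Omega(C')\to0,\tag{11}$$
where $\Omega(C)=E[(V-\bar V)^2]$ is computed with residual matrix $XC^{1/2}$.

*3) Fixed directions.* Stability and $\|V\|\le b$ imply $\|\Omega(C')-\Omega(C_N)\|\to0$. So (11) also holds for $C_N$. They further imply that
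$$e(\eta)=\limsup_n\|\Omega(C^\eta)-\Omega(C_N)\|\to0\quad\text{as }\eta\to0,$$
since otherwise a diagonal sequence would contradict Definition 2.

By rotation equivariance, $\Omega(C^\eta)$ is scalar on each eigenspace of $C^\eta$. That scalar is its normalized trace over the eigenspace, so it is at most
$$\frac{\operatorname{Tr}\Omega(C_N)}{\kappa(\eta)N}+\|\Omega(C^\eta)-\Omega(C_N)\| .$$
Hence $\limsup_n\|\Omega(C_N)\|\le2e(\eta)$ for every $\eta>0$. Since $\|\Omega(C_N)\|=\sup_{\|v\|=1}E\|(V-\bar V)v\|^2$, the theorem follows. □

### E. Proof of Theorem 4

We use the minimal-norm argument from the mean ergodic theorem [25]. Let $f(X)$ be the radial projection of $a(XC'^{1/2})$ onto the ball of radius $b$. Let $\mathcal K_n(\delta)$ be the convex set of $G$-invariant laws of pairs $(X,X')$ of standard Gaussian matrices with $E\|X-X'\|\le\delta\sqrt n$. Put
$$\beta_n(\delta)=\inf_{\mathcal K_n(\delta)}\big\|E[f(X')\mid X]\big\|_{L^2}.$$
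This is bounded and nonincreasing in $\delta$. We claim that $\beta_n(\delta)\to0$ for every $\delta>0$.

Suppose not. Pass to a subsequence along which $\beta_n(\delta)\to\beta(\delta)$ for all rational $\delta>0$, with $\beta_*=\lim_{\delta\downarrow0}\beta(\delta)>0$. Choose $\delta_n\to0$ slowly, and nearly optimal laws in $\mathcal K_n(\delta_n)$, so that $f_*(X)=E[f(X')\mid X]$ satisfies $\|f_*\|_{L^2}\to\beta_*$. The function $f_*$ is $G$-equivariant. We show that it is steady.

Let $(X^\circ,X)$ be a local coupling. Applying an independent Haar element of $G$ to both matrices does not change $E|f_*(X^\circ)-f_*(X)|^2$, so we may assume that its law is $G$-invariant. Uniform integrability gives $E\|X^\circ-X\|=o(\sqrt n)$.

Draw $X'$ from its conditional law given $X$, conditionally independently of $X^\circ$. For each fixed $\delta$, the equal mixture of the laws of $(X,X')$ and $(X^\circ,X')$ belongs to $\mathcal K_n(\delta)$ for large $n$. Under this mixture, the conditional mean of $f$ is $(f_*+f^\circ)/2$, where $f^\circ(x)=E[f_*(X)\mid X^\circ=x]$. Therefore
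$$\liminf_n\|(f_*+f^\circ)/2\|_{L^2}\ge\beta_*,\qquad\|f^\circ\|_{L^2}\le\|f_*\|_{L^2}\to\beta_* .$$
These relations force $\langle f_*,f^\circ\rangle_{L^2}\to\beta_*^2$. Consequently
$$E|f_*(X^\circ)-f_*(X)|^2=2\|f_*\|_{L^2}^2-2\langle f_*,f^\circ\rangle_{L^2}\to0 .$$
So $f_*$ is steady, and Proposition 1 gives $\beta_*=0$. This contradiction proves the claim.

A diagonal choice now gives a local coupling with $E[f(X')\mid X]\to0$ in $L^2$. Put $\Delta=X'C'^{1/2}-\tilde Y$, which has zero class means. By (6), there is $\delta_n\to0$ such that the event $\mathcal E=\{\|\Delta\|\le\delta_n\sqrt n\}$ has probability tending to one. Since $f$ is bounded, $E[f(X')\mid X,\mathcal E]\to0$ in probability.

By local boundedness, with high probability the matrix $X$ is such that $f(X')=T(Y+\Delta)-\hat\mu_i$ throughout $\mathcal E$. In that case
$$\hat\mu_i+E[f(X')\mid X,\mathcal E]\in\mathcal T_{\delta_n}(Y),$$
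which proves the first assertion. Inequality (2) follows because $\mathcal T_{\delta_n}(Y)$ lies in the ball about $T(Y)$ whose radius is the supremum in (2). □
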